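# One Reserve for Two Budgets: A Direct Proof of the Certified Adaptive-Refresh Composition Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

A betting monitor for a repeatedly recalibrated system can raise a false alarm for two reasons: its bets were lucky, or a calibration certificate was wrong. Dubey and Huo (2026) proved that the total probability is at most $\delta_e+\delta_{\mathrm{cal}}$, the sum of an evidence budget and a calibration budget. Their proof splits the alarm event, bounds one part by Ville's inequality, and bounds the other by a familywise lemma. We prove their theorem at full strength by showing that one sequence of numbers is nondecreasing. Its terms are expectations of a *reserve*: one, minus the scaled wealth, minus the total number of wrong certificates. That number may depend on the entire future, but it cancels from every increment. The proof needs no stopping time, maximal inequality, auxiliary lemma or splitting of the alarm event.

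## 1 Introduction

**Motivating application.** In Anytime-FC-RAG (Dubey and Huo, 2026), a question-answering service returns sets of candidate answers. Its operator may replace the model or the retriever at any moment. Each replacement receives a certificate that bounds, with high probability, how often its sets miss the true answer. A monitor bets that the bound is exceeded, and raises an alarm when its wealth $E_t$ reaches $1/\delta_e$.

**The challenge.** The bets are unfavorable or fair only while the certificate in force is correct. Later certificates may be requested because of earlier misses, so conditioning on all certificates being correct can bias the earlier bets (Dubey and Huo, 2026, Proposition B.4). A proof must pay for wrong certificates without conditioning on their absence.

**Problem formulation.** The target is Theorem 4.2 of that paper. It says that the wealth, set to zero once a wrong certificate is deployed, is a supermartingale, and that

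$$
\mathbb P\Big(\sup_{t\ge1}E_t\ge 1/\delta_e\Big)\le\delta_e+\delta_{\mathrm{cal}}. \tag{1}
$$

**State of the art.** The simplest complete proof we know is the original one. After checking the supermartingale property, it splits on whether a wrong certificate is ever deployed and bounds the two parts with separate tools. Later proofs of related bounds also combine Ville's inequality with a separate failure bound (Ortega-Fernandez et al., 2026; Reyero-Lobo et al., 2026). Dubey and Huo give a second argument, based on a potential function, but it needs timing hypotheses that the theorem does not make. Appendix B compares these arguments.

**What we propose.** We bound from below the probability of the event $Q_t$ that the monitor is still quiet after query $t$. A reserve $R_t\le1$ carries both budgets, and the bound follows from the chain

$$
\mathbb P(Q_t)\ \ge\ \mathbb E[R_t;Q_t]\ \ge\ \mathbb E[R_{t-1};Q_{t-1}]\ \ge\ \cdots\ \ge\ \mathbb E R_0 .
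$$

Throughout, $\mathbb E[X;A]$ means $\mathbb E[X\mathbf 1_A]$.

**Advantages of the proposed proof.** When $\delta_{\mathrm{cal}}=0$, (1) is Ville's inequality for the betting wealth, so any self-contained proof must establish at least that much. Our chain treats the general case in the same steps as this special case. The certificates add one term to the reserve and one line to bound its mean.

**What is borrowed and what is new.** The theorem and the killed wealth are due to Dubey and Huo. Our bound on the mean number of wrong certificates repeats a calculation inside their Lemma B.1, and their potential function already places both budgets in one quantity. Without certificates, our chain is a rearrangement of the classical first-passage argument (Ville, 1939; Doob, 1953; see Gushchin, 2014). Our contribution is to carry the unadapted count of wrong certificates through that argument, so that the two kinds of error never have to be separated.

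**Organization.** Section 2 lists the hypotheses, Section 3 defines the reserve, and Section 4 states the results. Appendix A.1 contains the complete proof of the theorem.

## 2 Problem formulation

We use the notation and hypotheses of Dubey and Huo. The retrieval architecture enters only through the objects below. Relations involving conditional expectations hold almost surely.

**Information arrives in two stages per query.** On a probability space $(\Omega,\mathcal A,\mathbb P)$ there are $\sigma$-fields

$$
\mathcal F_{t-1}\subseteq\mathcal F_t^{\mathrm{pre}}\subseteq\mathcal F_t,\qquad t\ge1. \tag{2}
$$

The middle field describes the moment just before query $t$. The miss indicator $M_t\in\{0,1\}$ is $\mathcal F_t$-measurable.

**Certificates draw on a common budget.** Calibration attempt $r\ge1$ has a history $\mathcal H_r\subseteq\mathcal A$, an $\mathcal H_r$-measurable allocation $\delta_r^{\mathrm{cal}}\ge0$, and an event $G_r$ on which its certificate is correct. An attempt that is not made counts as correct and has allocation zero. For a constant $\delta_{\mathrm{cal}}\in[0,1)$,

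$$
\mathbb P(G_r^c\mid\mathcal H_r)\le\delta_r^{\mathrm{cal}},\qquad \sum_{r\ge1}\delta_r^{\mathrm{cal}}\le\delta_{\mathrm{cal}}\quad\text{almost surely.} \tag{3}
$$

**A correct certificate limits the miss rate.** Let $r_t$ be the random index of the attempt in force at query $t$, and let $G_{r_t}=\bigcup_r(\{r_t=r\}\cap G_r)$. This event, the allowance $b_t\in(0,1)$ and the bet $\lambda_t\in[0,1/b_t]$ are $\mathcal F_t^{\mathrm{pre}}$-measurable. The null hypothesis is

$$
\mathbf 1_{G_{r_t}}\,\mathbb E[M_t\mid\mathcal F_t^{\mathrm{pre}}]\le\mathbf 1_{G_{r_t}}\,b_t. \tag{4}
$$

**The wealth continues through every refresh.** The wealth and the killed wealth are

$$
E_t=\prod_{s=1}^t\{1+\lambda_s(M_s-b_s)\},\qquad
\widetilde E_t=E_t\mathbf 1_{\Omega_t},\qquad
\Omega_t=\bigcap_{s=1}^tG_{r_s}, \tag{5}
$$

with $\Omega_0=\Omega$ and $E_0=\widetilde E_0=1$.

**Scope.** The original statement also asks that certificates be completed before deployment, and that finitely many calibrations precede each query. We use the first condition only through $G_{r_t}\in\mathcal F_t^{\mathrm{pre}}$, and we do not use the second. We assume no independence and no nesting of the histories $\mathcal H_r$.

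## 3 Proposed method: one reserve

**Every wrong certificate is charged at time zero.** Fix a level $a>0$ and define

$$
N=\sum_{r\ge1}\mathbf 1_{G_r^c},\qquad
R_t=1-a\widetilde E_t-N,\qquad
Q_t=\{aE_s<1\text{ for all }1\le s\le t\}, \tag{6}
$$

with $Q_0=\Omega$. The count $N$ includes certificates that are discarded and certificates that lie in the future. The quiet event $Q_t$ refers to the actual wealth, which is what the operator observes.

**The reserve need not be adapted.** In general $N$ is not $\mathcal F_t$-measurable for any $t$. But the increment $R_t-R_{t-1}=a(\widetilde E_{t-1}-\widetilde E_t)$ does not contain $N$, and only increments are ever conditioned on the past.

## 4 Theoretical guarantees

### 4.1 The composition theorem

**Theorem 4.1** (Certified adaptive-refresh composition; Dubey and Huo, 2026). *In the setting of Section 2, $(\widetilde E_t)_{t\ge0}$ is a nonnegative $(\mathcal F_t)$-supermartingale. Moreover, each $\delta_e\in(0,1)$ satisfies*

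$$
\mathbb P\Big(\sup_{t\ge1}E_t\ge1/\delta_e\Big)\le\delta_e+\delta_{\mathrm{cal}}.
$$

**Why it holds: a path that alarms has no reserve left.** Follow the expected reserve held by the quiet paths. It starts at $1-a-\mathbb EN\ge1-a-\delta_{\mathrm{cal}}$. A bet cannot lower it, because the killed wealth does not grow on average. Removing the paths that have just alarmed cannot lower it either, because their reserve is at most zero. No path holds more than one unit, so the quiet paths always have probability at least $1-a-\delta_{\mathrm{cal}}$ (Appendix A.1).

**Why it matters: the refresh policy is reduced to one number.** Given the null, the timing of the attempts, their number and their dependence affect the argument only through $\mathbb EN$. Calibration may even overlap with service. At that level of generality, the sum in (1) can be approached arbitrarily closely (Dubey and Huo, 2026, Remark B.7).

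### 4.2 Corollaries, and the pitfall the proof avoids

**Two refinements follow from the same chain.** Both can also be extracted from the original proof. We record them to show that the simplification preserves them.

**Corollary 4.2.**

(a) *Alarm or failure. The event that $\sup_tE_t\ge1/\delta_e$ or some attempted certificate is wrong has probability at most $\delta_e+\delta_{\mathrm{cal}}$.*

(b) *Budget on average. Theorem 4.1 and part (a) remain true when (3) is weakened to $\sum_r\mathbb P(G_r^c)\le\delta_{\mathrm{cal}}$.*

**Subtracting the failures leaves the increments intact.** Conditioning on correct certificates multiplies each increment of the wealth by an indicator that depends on the future, which can make its mean positive. Our proof subtracts $N$ instead. The increment at query $t$ is then averaged only over $Q_{t-1}$, an event settled before that query.

## 5 Conclusion

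The composition theorem follows from one conditional mean and one monotone sequence. We have simplified the proof and left the bound unchanged. The sharper bound $\delta_e+\delta_{\mathrm{cal}}-\delta_e\delta_{\mathrm{cal}}$, which Dubey and Huo obtain under additional timing hypotheses, is a separate result that we do not reprove.

**Reproducibility statement.** All hypotheses are in Section 2. The proofs use only monotone convergence and the elementary rules of conditional expectation.

## A Proofs

### A.1 Proof of Theorem 4.1

**The supermartingale.** By (5), $\widetilde E_t=D_1\cdots D_t$, where

$$
D_t=\mathbf 1_{G_{r_t}}\{(1-\lambda_tb_t)+\lambda_tM_t\}
$$

is $\mathcal F_t$-measurable. Both terms in braces are nonnegative, and everything except $M_t$ is $\mathcal F_t^{\mathrm{pre}}$-measurable. So (4) gives $\mathbb E[D_t\mid\mathcal F_t^{\mathrm{pre}}]\le1$. By (2) and the tower property, $\mathbb E[\widetilde E_t\mid\mathcal F_{t-1}]\le\widetilde E_{t-1}$, and hence $\mathbb E\widetilde E_t\le1$. This proves the first claim.

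**The bound.** Fix $a>\delta_e$ and take $N$, $R_t$ and $Q_t$ from (6). By (3),

$$
\mathbb EN=\mathbb E\sum_{r\ge1}\mathbb P(G_r^c\mid\mathcal H_r)\le\delta_{\mathrm{cal}},
$$

so $R_t=1-a\widetilde E_t-N$ is integrable. On $Q_{t-1}\setminus Q_t$ we have $R_t\le0$, because either $N\ge1$, or $N=0$ and $a\widetilde E_t=aE_t\ge1$. This gives the first inequality in

$$
\mathbb E[R_t;Q_t]\ \ge\ \mathbb E[R_t;Q_{t-1}]\ \ge\ \mathbb E[R_{t-1};Q_{t-1}]. \tag{7}
$$

In the second, the term $1-N$ cancels, leaving the supermartingale inequality integrated over $Q_{t-1}\in\mathcal F_{t-1}$. Since $R_t\le1$, iterating (7) yields

$$
\mathbb P(Q_t)\ \ge\ \mathbb E[R_t;Q_t]\ \ge\ \mathbb ER_0\ \ge\ 1-a-\delta_{\mathrm{cal}}. \tag{8}
$$

The events $Q_t$ decrease, and on their intersection $\sup_tE_t\le1/a<1/\delta_e$. Therefore $\mathbb P(\sup_tE_t\ge1/\delta_e)\le a+\delta_{\mathrm{cal}}$. Let $a\downarrow\delta_e$. $\blacksquare$

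### A.2 Proof of Corollary 4.2

For (a), note that $R_t\le\mathbf 1\{N=0\}$. The left side of (8) may therefore be replaced by $\mathbb P(Q_t\cap\{N=0\})$, and the same limits finish the argument. For (b), condition (3) was used only to bound $\mathbb EN=\sum_r\mathbb P(G_r^c)$. $\blacksquare$

## B Related work

Table 1 sets our proof beside the two arguments of Dubey and Huo (2026).

**Table 1.** What each argument requires.

| | Original proof (their Appendices B.1–B.2) | Potential function (their Proposition B.6(b)) | This note |
|---|---|---|---|
| Covers the full theorem | Yes | No: needs attempts completed between queries and nested histories | Yes |
| Martingale theorem quoted | Ville's inequality | None | None |
| Separate lemma | Familywise control | None | None |
| Supermartingale check | Two conditionings that track $\Omega_t$ | Separate cases for queries and attempts | Mean of one factor |
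| Treatment of the alarm | Split in two, bounds added | Absorbed into an adapted potential | One chain, (7) |

**Related bounds treat the two errors separately.** Ortega-Fernandez et al. (2026, Appendix B) condition on a calibration completed before monitoring, apply Ville's inequality, and add the failure probability. That conditioning does not extend to refreshes triggered by outcomes. Reyero-Lobo et al. (2026, Appendix D.6.1) treat approximate e-processes by killing, Ville's inequality and a union bound.

**The components have classical precedents.** Recognizing a supermartingale from its factors is standard; see, for example, Wang and Ramdas (2022, Lemma 3). For $N=0$, the inequality $\mathbb E[R_t;Q_t]\ge\mathbb ER_0$ is a form of Doob's maximal inequality for supermartingales, of which Gushchin (2014) gives a pathwise version. Koolen et al. (2025) also work with a rescaled distance to the threshold, and use it to build an adapted supermartingale to which they apply Ville's inequality. Appendix A relies on none of these results.
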